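# Sharp Tracking Guarantees for Distributed Asynchronous Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when agents that compute, measure, and communicate asynchronously can track the minimizer of a time-varying feedback optimization problem with projected block gradient steps. The guarantee of Behrendt, Longmire, Bell, and Hale for this algorithm has an error floor that persists when nothing moves. We first replace it, over a larger range of stepsizes, by bounds proportional to the variation of the problem. Next, we find the asymptotically exact time for which each objective must be held. With less time, the algorithm can fail even when all objectives share one minimizer. We then find the exact condition number below which no holding time is needed for small stepsizes. Finally, when only communications and measurements are asynchronous, we find the optimal order of the stepsize and of the tracking error.

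## I. Introduction

Feedback optimization steers a plant to an optimal operating point by running a gradient method on its measured outputs. In a power network or a team of vehicles, the inputs and sensors belong to different agents. The objective changes over time, and the agents cannot be expected to act in step.

Behrendt, Longmire, Bell, and Hale [1] gave a projected block gradient algorithm for this setting. Their main result [1, Theorem 2] bounds the suboptimality reached just before each change of objective. At every change, the bound grows by terms containing the diameter of the feasible set. It therefore does not say whether a slowly moving minimizer is tracked closely. Synchronous gradient descent has this property with one step per objective [2].

We answer this question for the algorithm of [1]. Consider $N$ agents with delay bound $B$ and stepsize $\gamma$, each computing between $1$ and $q$ times per window of $B$ ticks. The objectives are $p$-strongly convex with condition number $\kappa=L/p$, and each is held for $r$ windows. Our contributions are as follows.

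- We prove tracking bounds with no error floor for all $\gamma\le 1/(100LB\sqrt N)$ (Theorems 1 and 2).
- We show that the error is proportional to the motion of the minimizer exactly when $r$ exceeds
$$\Big(\frac{(\sqrt q-1)^2}{2(q+1)}+o(1)\Big)\frac{\ln\kappa}{\gamma p},$$
in the regime of large $\kappa$ and small stepsizes specified in Corollary 2 (Theorem 3).
- We show that $r=1$ suffices for small $\gamma$ if $(\sqrt q-1)(\sqrt\kappa-1)<2$, and we find the exact leading constant of the error. If the inequality is reversed and $N$ is large, every fixed $r$ fails for all small $\gamma$ (Theorem 4).
- For synchronous computations, interior minimizers, and $r=1$, we show that the largest safe stepsize has order $1/(LB\sqrt{N\kappa})$. The best error per unit of minimizer motion has order $\sqrt N\kappa^{3/2}$ (Theorem 5).

For a fixed objective, partially asynchronous gradient projection was analyzed in [3], [4], and stepsizes of order $1/(LB\sqrt N)$ appear in [5]. Our descent estimate follows those works. The bounds in [6] extend [1] to asynchronously sampled quadratic programs and also establish ultimate boundedness. Results in [7] are proportional to the motion of the minimizer, but they assume synchronous computations. They also need a max-norm contraction or, if all other blocks may be outdated, $\kappa<(\sqrt N+1)/(\sqrt N-1)$.

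Several other ingredients are classical. Dwell-time arguments and instability through an unstable average of modes come from switched systems [8], and [9] gives sufficient dwell times for feedback optimization of switched plants. The inequality $(\sqrt q-1)(\sqrt\kappa-1)<2$ is the known condition for positivity of a symmetrized product of positive definite matrices [10], [11]. Potentials that add a time-weighted cost to a squared distance are standard [12]. Unequal computation rates act like a variable metric, whose effect on cost decrease is studied in [13].

Section II states the problem and Section III the algorithm. Section IV contains the results, Section V gives examples, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_Z$ for projection onto $Z$, and $\mathbb 1$ for a vector of ones.

## II. Problem Formulation

### A. Problem Statement

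Agent $i$ sets the block $x_i$ of the input $x=(x_1,\dots,x_N)$ and measures the block $y_i=C_{i*}x$ of the output $y=Cx$. The columns of $C$ that multiply $x_i$ form $C_i$.

**Problem 1.** For $\ell=0,1,2,\dots$, make $x$ track
$$x_\ell^*=\arg\min_{x\in\mathcal X}F_\ell(x),\qquad F_\ell(x):=f(x;t_\ell)+g(Cx;t_\ell).$$

### B. Assumptions on Problem 1

**Assumption 1.** The functions $f(\cdot;t_\ell)$ and $g(\cdot;t_\ell)$ are twice continuously differentiable. On $\mathcal X$ we have $\nabla^2F_\ell\succeq pI$, with $p>0$, and $\|\nabla^2f\|\le L_x$. On $\prod_iC_{i*}\mathcal X$, which contains all outdated output vectors, we have $\|\nabla^2g\|\le L_y$.

We set $L=L_x+\|C\|^2L_y$ and $\kappa=L/p$.

**Assumption 2.** We have $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, with each $\mathcal X_i$ nonempty, closed, and convex.

**Assumption 3.** For $\ell\ge1$ we have $\|x^*_\ell-x^*_{\ell-1}\|\le\sigma_\ell$ and $\sup_{\mathcal X}|F_\ell-F_{\ell-1}|\le\Delta_\ell$, where $\Delta_\ell=\infty$ is allowed.

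Unlike [1], we do not need $\mathcal X$ to be compact or polyhedral, or $f$ and $g$ to be separately convex.

## III. Asynchronous Update Law

### A. Timescale Separation

Agents operate at ticks $k=0,1,\dots$. Fix an integer $B\ge2$, and call each set $\{nB,\dots,nB+B-1\}$ a *window*.

**Assumption 4.** Objective $\ell$ is in force for $\eta_{\ell-1}\le k<\eta_\ell$, where $\eta_{-1}=0$ and $\eta_\ell=\eta_{\ell-1}+r_\ell B$ for an integer $r_\ell\ge1$.

We call this interval *epoch* $\ell$.

### B. Formal Algorithm Statement

Let $x(k)$ be the applied input, with $x(k)=x(0)\in\mathcal X$ for $k<0$. Agent $i$ holds copies $x^i(k)$ and $y^i(k)$ with blocks
$$x^i_j(k)=x_j(\tau^i_j(k)),\qquad y^i_j(k)=C_{j*}x(\mu^i_j(k)).$$
It computes at the ticks in a set $\mathcal K^i$.

**Assumption 5 (Partial Asynchrony).** Each $\mathcal K^i$ meets every set of $B$ consecutive ticks, and $k-B\le\tau^i_j(k),\mu^i_j(k)\le k$.

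Let $q\in\{2,\dots,B\}$ bound the number of computations by one agent in one window. The choice $q=B$ is always valid.

**Algorithm 1** (from [1]). At each tick $k\in\mathcal K^i$ of epoch $\ell$, agent $i$ sets
$$x_i(k+1)=\Pi_{\mathcal X_i}\Big[x_i(k)-\gamma_\ell\big(\nabla_{x_i}f(x^i(k);t_\ell)+C_i^T\nabla_yg(y^i(k);t_\ell)\big)\Big].$$
At other ticks, $x_i(k+1)=x_i(k)$.

## IV. Convergence of the Asynchronous Algorithm

With $s(k)=x(k+1)-x(k)$, define as in [1]
$$\alpha(k;t_\ell)=F_\ell(x(k))-F_\ell(x^*_\ell),\qquad \beta(k)=\sum_{\tau=k-B}^{k-1}\|s(\tau)\|^2.$$
We measure the errors in cost and in distance by
$$V(k;t_\ell)=\alpha(k;t_\ell)+3LB\sqrt N\beta(k),\qquad E(k;t_\ell)=\big(\|x(k)-x^*_\ell\|^2+\tfrac14\beta(k)\big)^{1/2}.$$
For a stepsize $\gamma$, set
$$h=\gamma LB\sqrt N,\quad \nu=\frac{(\sqrt q-1)^2}{2(q+1)},\quad \rho=e^{-(1-15h)\gamma p},\quad M=12B^{5/4}N^{1/4}\kappa^{\nu+2h}.$$
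A subscript $\ell$ on these constants means $\gamma=\gamma_\ell$. We begin with a single objective.

**Theorem 1.** Let Assumptions 1, 2, 4, and 5 hold. Fix $\ell$, let $k_0=\eta_{\ell-1}$, and suppose $\gamma=\gamma_\ell$ satisfies $0<h\le1/100$. For any feasible history up to $k_0$, and $k=k_0+nB$ with $1\le n\le r_\ell$,
$$V(k;t_\ell)\le\rho^{2n}V(k_0;t_\ell),\tag{1}$$
$$E(k;t_\ell)^2+\min\{\gamma n,\tfrac1{3p}\}\,\alpha(k;t_\ell)\le M^2\rho^{2n}E(k_0;t_\ell)^2.\tag{2}$$

*Proof:* See Appendix B. ∎

For the main theorem, write $V_\ell=V(\eta_\ell;t_\ell)$ and $E_\ell=E(\eta_\ell;t_\ell)$. Let $V_{-1}=V(0;t_0)$, $E_{-1}=E(0;t_0)$, and $\sigma_0=\Delta_0=0$.

**Theorem 2.** Let Assumptions 1–5 hold, with $0<\gamma_\ell\le1/(100LB\sqrt N)$. For every $\ell\ge0$,
$$V_\ell\le\rho_\ell^{2r_\ell}(V_{\ell-1}+2\Delta_\ell),\tag{3}$$
$$E_\ell\le M_\ell\rho_\ell^{r_\ell}(E_{\ell-1}+\sigma_\ell).\tag{4}$$
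Moreover, $\alpha(\eta_\ell;t_\ell)$ is at most $\max\{3p,1/(\gamma_\ell r_\ell)\}$ times the square of the right side of (4).

*Proof:* A change of objective leaves $\beta$ unchanged. It raises $\alpha$ by at most $2\Delta_\ell$ and, by the triangle inequality, $E$ by at most $\sigma_\ell$. Apply Theorem 1. ∎

**Remark 1.** The recursion in [1, Theorem 2] has the form (3), with $r_\ell-1$ in place of $r_\ell$ and extra summands involving $\sigma_\ell$ and $\operatorname{diam}(\mathcal X)$. It has no counterpart of (4).

With the same Lipschitz constants, the hypotheses of that theorem force $h\le\sqrt N/(2N^2(12N+1))$, which is below $1/100$ for $N\ge2$. Its contraction factor is $1-\gamma c$ with $c\le1/(15N\lambda^2+24N)$, where $\lambda$ is an error-bound constant. For a quadratic with interior minimizer and least curvature $p$, we have $\lambda\ge1/p$, so $c\le p/(37N)$. Our factor is $\rho^2\le e^{-1.7\gamma p}$.

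Now let $\gamma$ be constant, and fix $p,L,N,B,q$. Define the worst-case *tracking gain*
$$\mathcal G(\gamma,r)=\sup\ \frac1\sigma\limsup_{\ell\to\infty}\|x(\eta_\ell)-x^*_\ell\|.$$
The supremum is over all $\sigma>0$ and all problems, initial points, and schedules with $\sigma_\ell\le\sigma$ and $r_\ell\ge r$.

**Corollary 1.** Let $h\le1/100$. If $r_\ell\ge r$ and $\Delta_\ell\le\Delta$, then
$$\limsup_{\ell\to\infty}\alpha(\eta_\ell;t_\ell)\le\frac{\Delta}{(1-15h)\gamma pr}.$$
If $M\rho^r<1$, then $\mathcal G(\gamma,r)\le M\rho^r/(1-M\rho^r)$.

*Proof:* Iterate (3) and (4), and use $e^u-1\ge u$. ∎

The next theorem shows that the exponent $\nu$ and the decay rate $\gamma p$ are both optimal.

**Theorem 3.** Let $0<\theta<\nu$. There are $\kappa_0,c_0$, depending only on $q$ and $\theta$, such that the following hold whenever $\kappa\ge\kappa_0$, $N\ge c_0\ln\kappa$, and $0<\gamma\le2/L$.

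1. If $\gamma pr\le\theta\ln\kappa$, then $\mathcal G(\gamma,r)=\infty$. In fact, Algorithm 1 can diverge although all objectives have the same minimizer.
2. If $\gamma pr\ge1$, then $\mathcal G(\gamma,r)\ge\kappa^\theta(1-\gamma p)^r$.

*Proof:* See Appendix C. ∎

**Corollary 2.** Let $r^*$ be the least $r$ with $\mathcal G(\gamma,r)<\infty$. Fix $B$ and $q$, and let $\kappa\to\infty$ and $h\to0$, with $N/\ln\kappa\to\infty$ and $\ln N=o(\ln\kappa)$. Then
$$r^*=(\nu+o(1))\frac{\ln\kappa}{\gamma p}.$$

*Proof:* For each $\theta<\nu$, Theorem 3 and Corollary 1 eventually give $\theta\ln\kappa\le\gamma pr^*\le(\ln M)/(1-15h)+\gamma p$. ∎

Well-conditioned problems behave differently. Define
$$\kappa_q=\Big(\frac{\sqrt q+1}{\sqrt q-1}\Big)^2,\qquad p_q=\min_{1\le u\le q}\Big\{\frac{(L+p)(u^2+q)}{2(q+1)}-\frac{(L-p)u}2\Big\}.\tag{5}$$
The expression in braces, divided by $u$, is smallest at $u=\sqrt q$. Hence $p_q$ has the sign of $\kappa_q-\kappa$. Also $-qL/2\le p_q\le p$, and $\kappa<\kappa_q$ is equivalent to $(\sqrt q-1)(\sqrt\kappa-1)<2$.

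**Theorem 4.**

1. If $\kappa<\kappa_q$ and $0<\gamma<p_q/(5L^2B^3N)$, then for every $r\ge1$,
$$\mathcal G(\gamma,r)\le\big((1+2\gamma p_q-10\gamma^2L^2B^3N)^{r/2}-1\big)^{-1}.$$
2. If $\kappa<\kappa_q$ and $p'>p_q$, there are $N_0,c>0$ such that $\mathcal G(\gamma,r)\ge1/(\gamma rp')$ whenever $N\ge N_0$ and $\gamma r\le c$.
3. If $\kappa>\kappa_q$, there are $N_0,c>0$ such that $\mathcal G(\gamma,r)=\infty$ whenever $N\ge N_0$ and $\gamma r\le c$.

*Proof:* See Appendix D. ∎

Thus, below the threshold, $\gamma r\,\mathcal G(\gamma,r)$ tends to $1/p_q$ as $\gamma r\to0$ and then $N\to\infty$.

The failures above are caused by unequal computation rates. To isolate the effect of outdated information, let $\mathcal G_s$ be the gain over instances in which every agent computes at every tick and $\nabla F_\ell(x^*_\ell)=0$.

**Theorem 5.**

1. If $0<\gamma\le1/(10LB\sqrt{N\kappa})$, then $\mathcal G_s(\gamma,r)\le((1+\gamma pB)^{r/2}-1)^{-1}$ for every $r\ge1$.
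2. Let $N\ge4$ and $\kappa\ge1440$. If $\gamma\ge10^4/(LB\sqrt{N\kappa})$, then $\mathcal G_s(\gamma,1)=\infty$. Moreover,
$$10^{-4}\sqrt N\kappa^{3/2}-1\le\inf_{\gamma>0}\mathcal G_s(\gamma,1)\le21\sqrt N\kappa^{3/2}.$$

*Proof:* See Appendix E. ∎

Without delays, the gain of gradient descent has order $\kappa$ [2].

**Remark 2.** Our lower bounds are presented without constraints. When $\gamma p<1$, they also hold on sufficiently large boxes, and hence for the problems of [1].

Call an epoch *calm* if $F_\ell=\frac p2\|x-x^*_\ell\|^2$ and all agents compute simultaneously without delays. Such an epoch multiplies the error by a scalar in $(0,1)$. Our divergent examples are scale invariant, so calm epochs can be inserted whenever a cycle ends with error above $1$. The error then stays bounded and exceeds $1$ infinitely often. Calm epochs can also return a moving minimizer to the origin between repetitions.

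## V. Numerical Examples

The table evaluates the thresholds with $q=B$. The delay bounds $5$ and $50$ are used in the experiments of [1].

| $B$ | $\kappa_q$ | $\nu$ |
|---|---|---|
| 2 | 33.97 | 0.029 |
| 5 | 6.85 | 0.127 |
| 50 | 1.77 | 0.361 |

Instability can be checked by hand with two scalar agents, $B=5$, and no delays. Alternate the objectives $\frac12x^TH_1x$ and $\frac12x^TH_2x$, where
$$H_1=\begin{bmatrix}1&-2\\-2&5\end{bmatrix},\qquad H_2=\begin{bmatrix}5&-2\\-2&1\end{bmatrix}.$$
Let the numbers of computations per window be $D_1=\operatorname{diag}(5,1)$ and $D_2=\operatorname{diag}(1,5)$, respectively. The matrix $D_1H_1+D_2H_2$ has eigenvalues $-2$ and $22$. The map over two epochs therefore has an eigenvalue $1+2\gamma r+O((\gamma r)^2)$, although the minimizer is always $0$.

## VI. Conclusion

We removed the error floor from the tracking guarantee of [1] and determined how much timescale separation its algorithm requires. The lower bounds concern Algorithm 1 with a constant stepsize, and we did not optimize the prefactor in $M$. The exact thresholds for a small fixed number of agents remain open.

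## Appendix

### A. Technical Lemmas

Consider one window of an epoch and omit $\ell$. Unmarked quantities are evaluated at the start of the window, and a superscript $+$ marks its end. Set
$$e=x-x^*,\quad R=\|e\|^2,\quad Z=R+\beta/4,\quad G=\gamma\nabla F(x^+),\quad \varpi=\sqrt\beta+\sqrt{\beta^+},$$
$$b=\sqrt q,\qquad \varepsilon=\gamma p\le h/2,\qquad \hat h=h\sqrt B,\qquad \xi=h\varpi/\sqrt{BN}.$$
Agent $i$ computes $d_i\in[1,q]$ times in the window and contributes $\beta_i^+$ to $\beta^+$. Strong convexity gives
$$\langle G,e^+\rangle\ge\gamma\alpha^++\varepsilon R^+/2,\qquad \gamma\alpha^+\ge\varepsilon R^+/2.\tag{6}$$

**Lemma 1.** For every $\gamma>0$ and every $i$,
$$\gamma(\alpha^+-\alpha)\le-\beta^++h\varpi\sqrt{\beta^+},\tag{7}$$
$$\sqrt{\beta^+}\le\sqrt B\|G\|+h\varpi,\tag{8}$$
$$\gamma\alpha^++\beta^+\le\sqrt{\beta^+R}+h\varpi(\sqrt R+\sqrt{\beta^+}),\tag{9}$$
$$\|e_i^+\|^2-\|e_i\|^2+\beta_i^+\le d_i\big(-2\langle G_i,e_i^+\rangle+2\xi\|e_i^+\|+d_i\xi^2/4\big).\tag{10}$$

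*Proof:* The sum of $\|s(k)\|$ over this window and the previous one is at most $\sqrt B\varpi$. Take any two vectors among $x^+$ and the copies $x^i(k)$ used in this window. Their difference is $\sum_kP_ks(k)$, summed over the two windows, where each $P_k$ is block diagonal with blocks $0$ or $\pm I$. Its norm is thus at most $\sqrt B\varpi$. Replacing $s(k)$ by $Cs(k)$ gives the bound $\|C\|\sqrt B\varpi$ for outputs.

Fix agent $i$ and let $d=d_i$. Let $u_1,\dots,u_d$ be its steps, and let $e_{(j)}$ be its error after step $j$. Let $\hat G_j$ be $\gamma$ times the gradient estimate used in step $j$. Since $\gamma L\sqrt B\varpi=\xi$, we have
$$\|\hat G_j-G_i\|\le\xi,\qquad\|\hat G_j-\hat G_l\|\le\xi.$$
The projection inequality, tested at the previous iterate and at $x_i^*$, gives
$$\langle u_j+\hat G_j,u_j\rangle\le0,\qquad\langle u_j+\hat G_j,e_{(j)}\rangle\le0.\tag{11}$$

By convexity, $\gamma(\alpha^+-\alpha)\le\langle G,x^+-x\rangle$. The lengths of all agents' steps sum to at most $\sqrt{NB\beta^+}$, so the first inequality in (11) gives (7). It also gives $\|u_j\|\le\|G_i\|+\xi$, which yields (8).

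Add the second inequality in (11) for $j=1$ to the first for all $j\ge2$. The result implies
$$\beta_i^++\langle G_i,e_i^+\rangle\le\|u_1\|\|e_i\|+\xi\Big(\|e_i\|+\sum_j\|u_j\|\Big).$$
Summing over $i$ and using (6) proves (9).

Finally, $e_{(j)}=e_i^+-\sum_{l>j}u_l$, and $\langle\hat G_j,u_l\rangle\le\xi\|u_l\|-\|u_l\|^2\le\xi^2/4$. Hence (11) gives
$$\langle u_j,e_{(j)}\rangle\le-\langle G_i,e_i^+\rangle+\xi\|e_i^+\|+(d-j)\xi^2/4.$$
Twice the sum of the left sides over $j$ equals the left side of (10), which proves (10). ∎

**Lemma 2.** Let $h\le1/100$. Set $U=\gamma V=\gamma\alpha+3h\beta$, $Y=U-U^+$, and $\zeta=\sqrt{1+13h}$. Then
$$Y\ge(1-4.5h)\beta^++2.5h\beta,\tag{12}$$
and for every $c\ge b$,
$$R^+-R\le-2cU^+-c\varepsilon R^++2\zeta(c-1)\sqrt{YR^+}+2cY.\tag{13}$$

*Proof:* Inequality (12) follows from (7) and $\varpi\sqrt{\beta^+}\le(\beta+3\beta^+)/2$.

Let $v_i=x_i^+-x_i$, so that $\|v_i\|^2\le d_i\beta_i^+$. Put
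$$J_i=\|e_i^+\|^2-\|e_i\|^2=2\langle v_i,e_i^+\rangle-\|v_i\|^2.$$
For $1\le d\le q$ we have $|\sqrt d-c/\sqrt d|\le c-1$. Therefore
$$\sum_i(1-c/d_i)J_i\le2(c-1)\sqrt{\beta^+R^+}+c\beta^+.$$
From (10) and (6),
$$\sum_iJ_i/d_i\le-2U^++6h\beta^+-\varepsilon R^++2h\varpi\sqrt{R^+/B}+h^2\varpi^2/4.$$
Add $c$ times this inequality to the previous one, and use $c/\sqrt B\le(c-1)/(b-1)\le2.5(c-1)$. We obtain
$$R^+-R\le-2cU^+-c\varepsilon R^++2(c-1)(\sqrt{\beta^+}+2.5h\varpi)\sqrt{R^+}+c\big[(1+6h)\beta^++h^2\varpi^2/4\big].$$
By (12), the square bracket is at most $2Y$. By (12) and the Cauchy–Schwarz inequality,
$$(\sqrt{\beta^+}+2.5h\varpi)^2\le\Big(\frac{(1+2.5h)^2}{1-4.5h}+2.5h\Big)Y\le\zeta^2Y.$$
This proves (13). ∎

**Lemma 3.** We have $\langle\nabla F(x^*),e^+\rangle\ge\max\{0,\alpha^+-LR^+/2\}$. If $\hat h\le1/10$, then
$$Z^++\beta^+/2+(2\gamma p_q-10\hat h^2)R^++2\gamma\langle\nabla F(x^*),e^+\rangle\le Z.\tag{14}$$

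*Proof:* The first claim follows from optimality and smoothness. Let $D$ be block diagonal with blocks $d_iI$. Summing (10) gives
$$R^+-R+\beta^+\le-2\langle G,De^+\rangle+2\hat h\varpi\sqrt{R^+}+\hat h^2\varpi^2/4.\tag{15}$$
Since $2\hat h\varpi\sqrt{R^+}\le10\hat h^2R^++\varpi^2/10$, the last two terms total at most $10\hat h^2R^++(\beta+\beta^+)/4$.

Write $\nabla F(x^+)=\nabla F(x^*)+He^+$, where $H$ is an averaged Hessian, so $pI\preceq H\preceq LI$. Then
$$\langle He^+,De^+\rangle\ge\tfrac{L+p}2\langle e^+,De^+\rangle-\tfrac{L-p}2\|e^+\|\|De^+\|\ge p_qR^+.$$
The last step uses $(q+1)D\succeq D^2+qI$ and (5). Because $\mathcal X$ is a product, $\langle\nabla_{x_i}F(x^*),e_i^+\rangle\ge0$ for each $i$. Hence $\langle\nabla F(x^*),De^+\rangle\ge\langle\nabla F(x^*),e^+\rangle$. Substituting in (15) gives (14). ∎

### B. Proof of Theorem 1

Divide (13) by $c$ and let $c\to\infty$. This gives
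$$2U^+\le-\varepsilon R^++2\zeta\sqrt{YR^+}+2Y\le(\zeta^2/\varepsilon+2)Y.$$
With $\lambda=1-14h$, it follows that $(1+2\lambda\varepsilon)U^+\le U$. Since $\ln(1+2\lambda\varepsilon)\ge2\varepsilon(\lambda-\varepsilon)$, we have $(1+2\lambda\varepsilon)^{-1}\le\rho^2$. This proves (1).

For (2), a subscript $n$ denotes the value after $n$ windows. We distinguish three phases.

*Initial phase.* Let $n_0=\max\{1,\lfloor1/(10\hat h)\rfloor\}$, so that $1/(20\hat h)\le n_0\le1/(3\varepsilon)$. We claim that
$$Z_n\le4BZ_0,\qquad nU_n\le Z_0\qquad(1\le n\le n_0).\tag{16}$$

Suppose $\hat h\le1/10$. Lemma 3 and $p_q\ge-BL/2$ give $Z^++2U^+\le Z+3\hat hZ^+$. Thus $Z_n\le Z_0/(1-3\hat hn)\le10Z_0/7$, and summation gives $2\sum_{j=1}^nU_j\le10Z_0/7$. Since $U$ is nonincreasing, (16) follows.

Suppose $\hat h>1/10$, so $n_0=1$. Applying $2uv\le u^2+v^2$ in (9) gives $\gamma\alpha_1+0.48\beta_1\le0.51Z_0$. Together with $\sqrt{R_1}\le\sqrt{R_0}+\sqrt{B\beta_1}$, this gives (16).

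As $\rho^{2n}\ge1/2$ for $n\le1/(3\varepsilon)$, inequality (16) proves (2) for $n\le n_0$.

*Growth phase.* Set $\Gamma=\zeta^2(b-1)^2$, $\Lambda=2b+\Gamma\le1.7B$, and $\omega=\Gamma/\Lambda<1$. At $\zeta=1$ we have $\omega=2\nu$, and $d\omega/d\ln\Gamma\le1/4$. Hence $\omega\le2\nu+4h$. For $n\ge n_0$, define
$$w_n=\min\{\Lambda(n+1),\sqrt\Gamma/\varepsilon\},\qquad W_n=R_n+(2b+w_n)U_n.$$
By (16), $W_{n_0}\le9BZ_0$. Use (13) with $c=b$, together with $2\sqrt{\Gamma YR^+}\le w_nY+\Gamma R^+/w_n$. This yields
$$W_{n+1}-W_n\le(w_{n+1}-w_n-2b)U_{n+1}+(\Gamma/w_n-b\varepsilon)R_{n+1}.\tag{17}$$

Let $n_1$ be the first $n\ge n_0$ with $w_n=\sqrt\Gamma/\varepsilon$. Since $\sqrt\Gamma/\Lambda\le1/(2\sqrt{2b})<1/3$, we have $n_1\le1/(3\varepsilon)$. For $n_0\le n<n_1$, the right side of (17) is at most $(\Gamma/w_n)W_{n+1}=\omega W_{n+1}/(n+1)$. Therefore
$$W_{n+1}\le\frac{W_n}{1-\omega/(n+1)}\le\Big(\frac{n+1}n\Big)^\omega W_n.$$

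*Decay phase.* For $n\ge n_1$, inequality (17) gives
$$(1+2\lambda\varepsilon)W_{n+1}-W_n\le-2\big[b-\lambda(2b\varepsilon+\sqrt\Gamma)\big]U_{n+1}+\varepsilon(\sqrt\Gamma-b+2\lambda)R_{n+1}.$$
The square bracket is nonnegative, because $\zeta\le1+6.5h$ and $2\varepsilon\le h$. By (6), the right side is then at most $\varepsilon R_{n+1}$ times
$$\lambda(2+2b\varepsilon+\sqrt\Gamma)-(2b-\sqrt\Gamma)\le(b+1)\big[\lambda(1+7.5h)-(1-6.5h)\big]\le0.$$
Thus $W_{n+1}\le\rho^2W_n$.

We now combine the phases. Since $n_1/n_0\le\frac{20}3\kappa B^{3/2}\sqrt N$ and $\rho^{-2n_1}\le2$,
$$W_n\le120B^{5/2}\sqrt N\kappa^\omega\rho^{2n}Z_0\qquad(n\ge n_0).$$
For $n>n_0$, inequality (12) gives $\beta_n\le1.05U_{n-1}$, so $\beta_n/4\le W_{n-1}/10$. Also $w_n\ge\min\{n,1/(3\varepsilon)\}$. The left side of (2) is therefore at most $W_n+W_{n-1}/10\le M^2\rho^{2n}Z_0$. ∎

### C. Proof of Theorem 3

We use scalar blocks, no delays, $C=0$, $f=F$, and $g=\frac p2\|y\|^2$. The idea is to move a bump of error across the agents, with fast agents ahead of it and slow agents behind. The bump grows while the cost falls. Constants in $O(\cdot)$ depend only on $q$ and $\theta$, and auxiliary symbols other than $b=\sqrt q$ are local to this proof.

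*Step 1: A nominal path.* For $t>0$, set
$$w=e^{-(b+1)t},\qquad A=e^{(b-1)t},\qquad P=1-Aw,\qquad Q=\frac{A/w-1}q,$$
$$S=\frac{P-Qw^2}{1-w^2},\qquad\lambda=Aw\Big(1-\frac QS\Big).$$
As $t\to0$, we have $S\to\frac{b-1}{b(b+1)}$, $Q\sim2t/b$, and $-\ln\lambda\sim4bt/(b-1)$. Hence $\ln A/\ln(A^2/\lambda)\to\nu$. Fix $t$ and $\varrho\in(0,\lambda)$ such that $0<Q<S$ and
$$\theta':=\frac{\ln A}{\ln(A^2/\varrho)}>\theta.$$

Define $z_k\in\ell^2(\mathbb Z)$ by $z_k(j)=A^kw^{|j-k|}$. Let $D_k$ be diagonal, with entries $1$ for $j\le k$ and $q$ for $j>k$. The vector $v_k=D_k^{-1}(z_k-z_{k+1})$ has entries $Pz_k(j)$ for $j\le k$ and $-Qz_k(j)$ for $j>k$. Summing geometric series gives
$$\langle v_k,z_{k+u}\rangle=A^{2k+u}w^{|u|}\begin{cases}S-Qu,&u\ge0,\\S+P|u|,&u<0.\end{cases}$$
The identity $w^2(S-Q)=S-P$ implies $w^2(1-Q/S)(1+P/S)\le1$. Bernoulli's inequality therefore gives, for all integers $u$,
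$$\langle v_k,z_{k+u}\rangle\le A^{2k}S\lambda^u,\quad\text{with equality for }u=0,1.\tag{18}$$

Let $K$ be the largest integer with $K^7(A^2/\varrho)^K\le\kappa$. Then $K=O(\ln\kappa)$ and $A^K=\kappa^{\theta'-o(1)}$. We take $\kappa$, and hence $K$, sufficiently large.

The vectors $z_0,\dots,z_K$ are geometric with ratio $w$ on the tails $j\le0$ and $j\ge K$. Each of $D_0,\dots,D_{K-1}$ is constant on each tail. Keep only coordinates $0,\dots,K$, and multiply coordinates $0$ and $K$ by $(1-w^2)^{-1/2}$. This preserves the relations above and places the vectors in $\mathbb R^{K+1}$. Reversing the coordinates maps $z_K$ to $A^Kz_0$. Each coordinate is one agent, and any further agents have cost $\frac p2x_i^2$ and stay at zero.

Set $a_K=0$ and
$$T_k=\Big(\frac{A^2}\varrho\Big)^k\frac{S(1-\lambda)}{1-\varrho},\qquad a_k=\frac{v_k}{T_k}\ \ (k<K),\qquad\varphi_k(x)=\varrho^k-\varrho^K+\langle a_k,x-z_k\rangle.$$
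For $k<K$ and $l=k+u$, inequality (18) gives
$$\varphi_l(z_l)-\varphi_k(z_l)\ge\varrho^k(1-\varrho)\Big[\frac{1-\lambda^u}{1-\lambda}-\frac{1-\varrho^u}{1-\varrho}\Big].$$
The bracket equals $\sum_{i=0}^{u-1}(\lambda^i-\varrho^i)$ for $u\ge0$ and $\sum_{i=u}^{-1}(\varrho^i-\lambda^i)$ for $u<0$. Also $\varphi_K\equiv0$ and $\langle a_k,z_k\rangle=\varrho^k(1-\varrho)/(1-\lambda)$ for $k<K$. With $c=(1-\varrho)(\lambda-\varrho)$, we conclude that
$$\begin{aligned}&\varphi_k(z_{k+1})=\varphi_{k+1}(z_{k+1}),\quad\varphi_k(0)\le-c\varrho^k&&(k<K),\\&\varphi_l(z_l)-\varphi_k(z_l)\ge c\varrho^{\min\{k,l\}}&&(l\ne k,k+1).\end{aligned}\tag{19}$$
In particular, whenever the indices are in range,
$$\langle a_k-a_{k-1},z_{k+1}-z_k\rangle\ge c\varrho^k,\qquad\langle a_{k+1}-a_k,z_{k+1}-z_k\rangle\ge c\varrho^k.\tag{20}$$

Let $\|x\|_*=\max_jA^{-j}|x_j|$. Since $Aw<1$, geometric summation gives
$$\|z_k\|_*,\ \|T_ka_k\|_*,\ \|a_k\|=O(1),\qquad|\langle a_k,x\rangle|=O(\varrho^k)\|x\|_*.\tag{21}$$

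*Step 2: The objective.* Rescale the objectives and the stepsize reciprocally so that $L=K^4$. Then $\gamma\le2K^{-4}$ and $p\sum_{k<K}T_k=O(K^{-3})$.

Let $\psi_k=\varphi_k+o_k$, with offsets chosen below and $o_K=0$. Let $\chi$ be a product of copies of a fixed smooth even density, scaled to have support in $[-K^{-3},K^{-3}]^{K+1}$. We call the translate of this cube by $x$ the *cube at $x$*. Define
$$F=\tfrac p2\|\cdot\|^2+\chi*\max_k\psi_k.$$
By (21), the maximum is $O(1)$-Lipschitz. The derivative of $\chi$ in any unit direction has $L^1$ norm $O(K^{7/2})$. Thus $F$ is smooth and $pI\preceq\nabla^2F\preceq LI$.

If only $\psi_{k-1}$ and $\psi_k$ attain the maximum on the cube at $x$, then
$$\nabla F(x)=px+a_k-\vartheta(a_k-a_{k-1}).\tag{22}$$
Here $\vartheta\in[0,1]$ is the $\chi$-mass of the part of the cube where $\psi_{k-1}>\psi_k$. For $k=0$, the last term is omitted. We first build a trajectory by using (22) in stage $k$, and verify in Step 5 that it is a trajectory for $F$.

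*Step 3: Growth stages.* Start at any point $x^{(0)}$ of
$$\mathcal U=\{x:\|x-z_0\|_\infty\le K^{-1/2}\}.$$
Stage $k<K$ starts at $x^{(k)}$ and lasts $\lfloor T_k/\gamma\rfloor$ windows. All agents compute at the first tick of each window. Agents $j>k$ also compute at the next $q-1$ ticks. On reaching $x^{(k)}$, for $1\le k\le K$, choose $o_k-o_{k-1}$ so that
$$(\psi_k-\psi_{k-1})(x^{(k)})=-K^{-2}\varrho^k.\tag{23}$$
This determines $\vartheta$ in (22).

Assume inductively that all earlier iterates satisfy $\|x\|_*\le1+\max_k\|z_k\|_*$. At a tick preceded by $n$ complete windows of stage $k$, put $\tau=\gamma n/T_k$. Summing the updates gives
$$x=x^{(k)}+\tau(z_{k+1}-z_k)+\Theta(a_k-a_{k-1})+d,\qquad\|d\|_*=O(K^{-3}).\tag{24}$$
The diagonal matrix $\Theta\succeq0$ accumulates $\gamma\vartheta$ over each agent's updates. The vector $d$ collects the terms $px$ and the incomplete window.

By (20), (21), (23), and $\Theta\succeq0$, on the cube at $x$ we have
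$$\psi_k-\psi_{k-1}\ge\varrho^k\big(c\tau-K^{-2}-O(K^{-3})\big).$$
So $\vartheta=0$ and $\Theta$ is constant once $\tau\ge2K^{-2}/c$. Hence $\|\Theta\|=O(K^{-2}T_k)$, and the $\Theta$ term in (24) has $*$-norm $O(K^{-2})$. Each stage ends with $\tau=1-O(\gamma)$. Summing over the stages gives
$$\big\|x-(1-\tau)z_k-\tau z_{k+1}-(x^{(0)}-z_0)\big\|_*=O(1/K),\tag{25}$$
which closes the induction.

By (19), (21), (23), and (25), we have $o_k-o_{k-1}=O(K^{-1/2}\varrho^k)$. Therefore $o_k=O(K^{-1/2}\varrho^k)$, and $\psi_k(0)\le-c\varrho^k/2$ for $k<K$. Thus $F=\frac p2\|x\|^2$ near $0$, and $0$ is its minimizer.

*Step 4: The last stage.* From $x^{(K)}$ onward, agents compute only at the first tick of each window. After $n$ windows, (22) gives
$$x=\pi_n(x^{(K)}-\Theta_na_{K-1}),\qquad\pi_n=(1-\gamma p)^n,\qquad\Theta_{n+1}=\Theta_n+\gamma\vartheta/\pi_{n+1},$$
where $\Theta_0=0$. By (23),
$$\psi_{K-1}(x)=\pi_n\big(K^{-2}\varrho^K-\Theta_n\|a_{K-1}\|^2\big)+(1-\pi_n)\psi_{K-1}(0).$$
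Also
$$qT_{K-1}\|a_{K-1}\|^2\ge\langle a_{K-1},z_{K-1}-z_K\rangle=\varrho^{K-1}(1-\varrho).$$
It follows that $\vartheta=0$ if $\pi_n\le1/2$, or if $\Theta_n\ge2qK^{-2}T_{K-1}/(1-\varrho)$. Each increment of $\Theta_n$ is thus at most $4\gamma$, and $\Theta_n=O(K^{-2}T_{K-1})$ for all $n$. Consequently,
$$\|x/\pi_n-z_K-(x^{(0)}-z_0)\|_*=O(1/K).\tag{26}$$

*Step 5: The other pieces are inactive.* Consider stage $k<K$, and first take $l\notin\{k-1,k,k+1\}$. By (19), $\varphi_k-\varphi_l\ge c\varrho^{\min\{k+1,l\}}$ at $z_k$ and $z_{k+1}$, and hence between them. The offsets, the error in (25), and the cube change this difference by $O(K^{-1/2}\varrho^{\min\{k,l\}})$. So piece $l$ is inactive.

For $l=k+1$, compare $x$ with $x^{(k+1)}$ using (24), and apply (20) and (23). On the cube at $x$,
$$\psi_{k+1}-\psi_k\le-K^{-2}\varrho^{k+1}-c(1-\tau)\varrho^k+O(\epsilon\varrho^k).$$
Here $\epsilon=K^{-2}$ if $\tau\le1/2$. If $\tau>1/2$, then $\Theta$ has reached its final value, and $\epsilon=K^{-3}$. The right side is negative in both cases.

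In the last stage, (26) places $x$ between $0$ and a point within $*$-distance $O(K^{-1/2})$ of $z_K$. For $l\le K-2$, we have $\psi_l\le-c\varrho^l/2$ at both endpoints. So piece $l$ is inactive on the cube at $x$. This verifies (22) along the whole trajectory.

*Step 6: Repetition.* The growth stages take at most $\sum_kT_k/\gamma\le1/(\gamma p)$ windows. Note that $\|\cdot\|_\infty\le A^K\|\cdot\|_*$ and $A^{-K}K^{-1/2}+O(1/K)\le K^{-1/2}$. By (26), after a total of $n\ge1/(\gamma p)$ windows, the state with its coordinates reversed lies in
$$\lambda_n\,\mathcal U\quad\text{for some }\lambda_n\ge A^K(1-\gamma p)^n.\tag{27}$$
For $a>0$, replacing $F$ by $a^2F(\cdot/a)$ preserves its Hessian bounds and its minimizer. After relabeling the agents, we can therefore repeat the construction from this state.

For part 1, let $n$ be the least multiple of $r$ with $\gamma pn\ge1$, and hold each objective for $n/r$ epochs. Then $\gamma pn\le\max\{2,\theta\ln\kappa\}$. Since $\gamma p\le2/\kappa$, we get $\lambda_n\ge\kappa^{\theta'-\theta-o(1)}\ge2$, and the iterates diverge.

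For part 2, run calm epochs until the error is small enough that shifting the minimizer by $-\sigma z_0/\|z_0\|$ puts it in $(\sigma/\|z_0\|)\mathcal U$. Make this shift and use the construction for one epoch. Points of $\mathcal U$ have norm at least $1/2$, and $\|z_0\|=O(1)$. By (27), the resulting error is at least $\sigma\kappa^\theta(1-\gamma p)^r$. This can be repeated indefinitely. ∎

### D. Proof of Theorem 4

In part 1, the stepsize condition gives $\hat h<1/10$ and $0<2\gamma p_q-10\hat h^2\le2$. By Lemma 3,
$$(1+2\gamma p_q-10\hat h^2)Z^+\le Z.$$
A change of objective raises $\sqrt Z$ by at most $\sigma$. Summing the geometric series proves the bound.

For parts 2 and 3, use $N_0$ scalar agents with $C=0$ and no delays, and keep any further agents at zero. Let $v=\mathbb 1/\sqrt{N_0}$, and let $D$ be diagonal with entries in $\{1,q\}$. Choose a symmetric orthogonal matrix $Q$ with $Qv=Dv/\|Dv\|$, and set
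$$H=\tfrac{L+p}2I-\tfrac{L-p}2Q.$$
Since $(q+1)D=D^2+qI$, the number $\tilde p=v^TDHv$ equals the expression in (5) at $u=\|Dv\|$. Such values of $u$ are dense in $[1,q]$ as $N_0$ and $D$ vary. We may therefore arrange $\tilde p<p'$ in part 2 and $\tilde p<0$ in part 3.

A cycle consists of $N_0$ epochs. Their Hessians and computation counts per window are the simultaneous cyclic shifts of $H$ and $D$, with computations placed at the start of each window. For a fixed minimizer, a cycle multiplies the error by
$$T=I-\gamma r\Sigma+O((\gamma r)^2),$$
where $\Sigma$ is the sum of the shifts of $DH$. This matrix is circulant, so $\Sigma v=\Sigma^Tv=N_0\tilde pv$.

Suppose $\tilde p<0$. By continuity, $(I-T)/(\gamma r)$ has an eigenvalue with negative real part for small $\gamma r$. Then $T$ has spectral radius above $1$, which proves part 3.

For part 2, shift the minimizer by $-\sigma v$ at each epoch. If a cycle starts with $\|e\|\le\sigma/(\gamma rp')$, then $\langle v,e\rangle$ increases during it by at least
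$$N_0\sigma\big(1-\tilde p/p'-O(\gamma r)\big).$$
This is a fixed positive amount for small $\gamma r$. Hence $\|e\|>\sigma/(\gamma rp')$ at the ends of infinitely many cycles. ∎

### E. Proof of Theorem 5

*Part 1.* Here $D=BI$ and $h^2\kappa\le1/100$. Set $\Psi=B\langle G,e^+\rangle$ and $\tilde\beta=\beta/(\gamma L)$. Since $\nabla F(x^+)=He^+$ with $pI\preceq H\preceq LI$, we have $\Psi\ge B\varepsilon R^+$ and $B\|G\|^2\le\gamma L\Psi$. Squaring (8) gives
$$\tilde\beta^+\le2\Psi+0.04(\tilde\beta+\tilde\beta^+).\tag{28}$$
In (15), which holds for every stepsize, use $2\hat h\varpi\sqrt{R^+}\le B\varepsilon R^+/2+2h^2\varpi^2/\varepsilon$ and $\gamma LB\le1$. This gives
$$R^+-R\le-\tfrac32\Psi+0.045(\tilde\beta+\tilde\beta^+).$$
Adding one quarter of (28) yields
$$(1+B\varepsilon)R^++0.195\tilde\beta^+\le R+0.055\tilde\beta.$$
So $R+\tilde\beta/10$ contracts by the factor $(1+B\varepsilon)^{-1}$ in each window. Its square root rises by at most $\sigma$ at a change of objective, which proves part 1. The largest allowed stepsize gives the bound $21\sqrt N\kappa^{3/2}$.

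*Part 2.* Let $m$ be the largest power of two with $2m\le N$. We use $2m$ agents with blocks in $\mathbb R^2$, and keep the others at zero. Let $W$ be the symmetric orthogonal Sylvester–Hadamard matrix, with entries $\pm m^{-1/2}$, and set
$$P=\tfrac14(I_m+W)\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
This is an orthogonal projection with zero row sums. Row $i$ has $m-1$ entries equal to $1/(4\sqrt m)$ outside its own diagonal $2\times2$ block. Call their index set $\mathcal S_i$. Their sum is $\chi=(m-1)/(4\sqrt m)\ge\sqrt N/16\ge1/8$.

With $w=(\sqrt p,-\sqrt{L/40})^T$, define the $2\times2$ matrices
$$H=2pI+ww^T,\qquad H'=H/\chi+\tfrac L4\mathbb 1\mathbb 1^T.$$
Take $C=I$ and
$$f(x)=\tfrac12\sum_ix_i^T(H-pI)x_i,\qquad g(y)=\tfrac p2\|y\|^2+\tfrac12y^T(P\otimes H')y.$$
Assumption 1 holds because $\|H\|\le L/32$ and $\|H'\|\le3L/4$. Agent $i$ receives the measurements $y_j$, $j\in\mathcal S_i$, only at the start of each window. All other information is current.

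If all blocks start a window at a common value $z_0$, they remain equal. Their value obeys
$$z_{k+1}=z_k-\gamma Hz_k+\gamma\chi H'(z_k-z_0)=z_k-\gamma Hz_0+\tfrac{\gamma\chi L}4\mathbb 1\mathbb 1^T(z_k-z_0).$$
Solving this recursion gives $z_B=(I-Q)z_0$, where
$$Q=\gamma B(I+\phi\mathbb 1\mathbb 1^T)H,\qquad\phi=\frac1{2B}\sum_{k=0}^{B-1}\Big[\Big(1+\frac{\gamma\chi L}2\Big)^k-1\Big]\ge\frac h{256}.$$
Clearly $\det Q>0$. For $\kappa\ge1440$ and $h\sqrt\kappa\ge10^4$,
$$Q_{11}=\gamma Bp\big[3-\phi(\sqrt{\kappa/40}-3)\big]\le\gamma Bp\big[3-\phi\sqrt\kappa/13\big]\le0.$$
Let $J=\operatorname{diag}(1,-1)$. Then $\det(I-J(I-Q))=2Q_{11}-\det Q<0$, so $J(I-Q)$ has a real eigenvalue above $1$.

Alternate this objective with the one obtained by applying $J$ to every block. Both have minimizer $0$, and two epochs act by $(J(I-Q))^2$. Hence $\mathcal G_s(\gamma,1)=\infty$.

For smaller stepsizes, we have $1/(\gamma pB)>10^{-4}\sqrt N\kappa^{3/2}$. We may assume $\gamma pB<1$, since otherwise the claimed lower bound is negative. Take $F_\ell=\frac p2\|x-x_\ell^*\|^2$ without delays, and move the minimizer by $\sigma$ along a line at each epoch. With $a=(1-\gamma p)^B$, the error at the ends of epochs tends to
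$$\frac{\sigma a}{1-a}\ge\sigma\Big(\frac1{\gamma pB}-1\Big).$$
This proves the lower bound on the infimum. ∎
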